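\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gb}{\bar G}
\newcommand{\Rb}{\bar R}
\newcommand{\one}{\mathbf{1}}
\newcommand{\icv}{\le_{\mathrm{icv}}}

\title{Mean Time to Failure of Dependent Tasks over Vehicular Clouds: Exact Values, and the Worst Recruitment Law for Two Replicas under Log-Concave Sojourn Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicular cloud (VC) can run a large application by splitting it into $n$ groups of dependent sub-tasks, replicating each group, and recruiting new vehicles when others leave. Abdisarabshali \emph{et al.} gave a formula for the conditional mean time to failure (C-MTTF) of this scheme with two replicas. We work in their model, where replacements come from an unlimited pool of vehicles present at time zero. We show that their formula can fail for non-exponential laws. We give an exact one for every sojourn density, recruitment law, observation time and number $r\ge2$ of replicas, when one recruitment restores all replicas of a group. In the same generality, one explicit integral determines the cumulative hazard of the application up to factors depending only on $r$. Our main result concerns two replicas and a log-concave sojourn density: for every $n$, making the recruitment time smaller in the increasing concave order never decreases the C-MTTF at time zero. Hence a constant recruitment time is the worst one with a given mean. The comparison can fail if log-concavity is replaced by an increasing hazard rate or by a decreasing density. For two replicas and exponential sojourn times, we find the best possible bounds given the mean and variance of the recruitment time. In that case, two thirds of the known exponential formula is a lower bound for every recruitment law with the same mean.
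\end{abstract}

\begin{IEEEkeywords}
Vehicular cloud, dependent tasks, mean time to failure, stochastic orders, log-concavity, extremal distributions.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{arked} vehicles carry processors that are idle most of the time, and a vehicular cloud (VC) pools them to serve computation-intensive applications. An application that does not fit on one vehicle is divided into groups of dependent sub-tasks. Losing any group ends the application, and a vehicle may leave without notice. The methodology {\tt RP-VC}$_n$ of Abdisarabshali \emph{et al.}~\cite{src} therefore places each of $n$ groups on two vehicles. When one leaves, the other recruits a replacement. Reliability is measured by the conditional mean time to failure (C-MTTF).

\subsection{Motivations and Challenges}
The main result of \cite{src} decomposes {\tt RP-VC}$_n$ into a semi-Markov model with order $n^2$ states and derives the C-MTTF at time zero \cite[Theorems 1 and 2]{src}. It is evaluated when sojourn and recruitment times are both exponential \cite[Theorem 3]{src}. Later times and more replicas are left as future work. Two obstacles arise beyond the exponential case.
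\begin{enumerate}[label=(C\arabic*)]
\item \emph{Memory.} The residual times in a state depend on when and how the state was entered. Assigning one law to all visits can give a finite answer when the true mean is infinite (Remark~\ref{rem:src}).
\item \emph{Incomplete information.} A controller may know the mean recruitment time, and perhaps its variance, without knowing its law. A guarantee must hold for every law consistent with these data.
\end{enumerate}
These lead to two questions.
\begin{enumerate}[label=(Q\arabic*)]
\item What is the C-MTTF under general laws, and when is it finite?
\item Which recruitment laws are the worst and the best, given their moments?
\end{enumerate}
For (Q1), we decompose the system by groups instead of by states. This expresses the C-MTTF as $\int S^n$, where $S$ is the survival function of one group. The difficulty in (Q2) is that no pointwise comparison is available: a constant recruitment time need not minimize $S(t)$, even for exponential sojourn times (Proposition~\ref{prop:limits}). We compare the integrals $\int_0^\tau S$ instead, by means of an adjoint equation.

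\subsection{Related Work}
\subsubsection{Redundancy in VCs}
The strategies {\tt J}$_2$, {\tt J}$_3$ and their extension to more replicas are analyzed in \cite{ghaz,florin} for an application that is not partitioned. Approximations for the case of unknown distributions are given in \cite{approx}. The partitioned model that we study is due to \cite{src}.

\subsubsection{Repairable Systems}
With exponential sojourn times of rate $\lambda$, one group with two replicas is the classical two-unit parallel system. For repair time $U$, its mean lifetime is \cite{gaver,lieb}
\begin{equation}\label{eq:gaver}
\frac1\lambda+\frac{1}{2\lambda\,(1-\E e^{-\lambda U})}.
\end{equation}
Fast-repair asymptotics are surveyed in \cite{gert}. Approximations with error bounds are known for exponential components \cite{brown} and for regenerative models \cite{ctk}. Shock models with a recovery time lead to related survival problems \cite{shock}. Our Theorem~\ref{thm:exact} uses the standard renewal argument of this literature. Theorem~\ref{thm:bounds} needs neither fast repair nor time-homogeneous dynamics.

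\subsubsection{Comparison of Repair Laws}
Jensen's inequality in \eqref{eq:gaver} shows that constant repair is worst for one group with exponential sojourn times. Vaishampayan and Campello \cite{vc} reach a similar conclusion for a different storage model in a rare-failure limit. Failure times are compared in \cite{ss88} under conditions on failure and repair rates, and in \cite{corujo} for Markovian warm standby systems and for cold standby systems. We know of no earlier variability comparison that covers several duplicated groups, or time-dependent departure rates, without a limit. Two-point extremal laws are a classical feature of moment problems; see \cite{whitt} for their use in queues. The step needed here is to show that the C-MTTF, which is nonlinear in the recruitment law, has the required convexity.

\subsection{Outline and Summary of Contributions}
All results concern the model of Sec.~\ref{sec:model}.
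\begin{itemize}
\item We give the exact C-MTTF at every time, for any sojourn density, recruitment law and $r\ge2$ (Sec.~\ref{sec:exact}).
\item In the same generality, we bound the cumulative hazard above and below by constant multiples of an explicit integral. For Weibull sojourn times and a finite positive $(r-1)$th recruitment moment, we determine exactly when the C-MTTF is finite (Sec.~\ref{sec:bounds}).
\item For $r=2$ and a log-concave sojourn density, we prove the \emph{comparison theorem}. It identifies the worst recruitment law with a given mean, for every $n$ (Sec.~\ref{sec:comp}).
\item For $r=2$ and exponential sojourn times, we obtain sharp two-moment bounds. We also turn \cite[Theorem 3]{src} into a guarantee for all recruitment laws (Sec.~\ref{sec:exp}).
\item We show that four natural extensions of the comparison theorem are false (Sec.~\ref{sec:limits}).
\end{itemize}

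\section{System Model and Preliminaries}\label{sec:model}
We first describe vehicles and recruitment (Sec.~\ref{sec:vc}), and then state the problems (Sec.~\ref{sec:prob}).

\subsection{VC Model and Recruitment Strategy}\label{sec:vc}
The sojourn time $Z$ of a vehicle, measured from time $0$, has density $g$, distribution function $G$ and survival function $\Gb=1-G$. Let $\omega=\sup\{t:\Gb(t)>0\}\le\infty$. For times below $\omega$, put
\[
h=g/\Gb,\qquad H=-\log\Gb,\qquad H(s,t)=H(t)-H(s).
\]
Thus $\Gb=1$ and $H=0$ on $(-\infty,0]$. The recruitment time $U$ has an arbitrary law on $[0,\infty)$, and $\Rb(x)=\Pr[U>x]$. We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$.

\begin{assumption}\label{as:pool}
Replacements come from an unlimited pool of vehicles present at time $0$. A vehicle that joins at time $c$ departs at a time distributed as $Z$ given $Z>c$, independently of the other vehicles and of the past. Recruitment times are independent copies of $U$, independent of the departures.
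\end{assumption}
This is the setting of \cite[Sec.~II-C and the proof of Theorem 1]{src}. For exponential sojourn times it is equivalent to recruiting newly arrived vehicles. For other laws it is not.

\begin{definition}[Group]\label{def:group}
A group has $r\ge2$ seats and is \emph{full} when all are occupied. A departure from a full group starts a recruitment. If some seat is still occupied when the recruitment ends, all vacant seats are refilled. If all seats become vacant first, the group fails. No group survives beyond $\omega$.
\end{definition}
For $r=2$ this is {\tt RP-VC}$_n$. For $r\ge3$ it applies the batch recruitment of \cite{florin} to each group, and further departures do not restart a recruitment.

We realize the model by attaching to each seat an independent Poisson process of intensity $h$ on $[0,\omega)$. A point removes the occupant of the seat, if there is one. The first point after $c$ has the law of $Z$ given $Z>c$, as required.

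\subsection{Reliability Model and Problem Statements}\label{sec:prob}
The application has $n$ groups, all full at time $0$. It fails at the first time $T$ at which a group fails. For one group, let $S(t)$ be the probability of being alive at $t$, and $a(t)$ the probability of being full at $t$.

\begin{definition}[C-MTTF]
The C-MTTF at time $t$ is the mean of $T-t$ given $T>t$ and the observed state of the groups. Its value at $t=0$ is denoted by $M_n(U)=\E T$. We write $M_n(m)$ when $U$ is the constant $m$.
\end{definition}

\begin{problem}\label{p1}
Compute the C-MTTF for general $g$, $U$, $r$ and $t$.
\end{problem}
\begin{problem}\label{p2}
Find the extreme values of $M_n(U)$ when only moments of $U$ are prescribed.
\end{problem}

\section{Calculating C-MTTF via Group Decomposition}
This section addresses Problem~\ref{p1} with an exact expression (Sec.~\ref{sec:exact}) and explicit bounds (Sec.~\ref{sec:bounds}). Throughout, let
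\[
\varphi(z)=(1-e^{-z})^{r-1}.
\]
Then $\varphi(H(s,t))$ is the probability that $r-1$ vehicles present at $s$ have all left by $t$.

\subsection{Exact Expression of C-MTTF}\label{sec:exact}
For $0\le s\le t<\omega$, let $P(s,t)$ be the probability that a group which is full at $s$ is alive at $t$.

\begin{theorem}[Group Decomposition]\label{thm:exact}
The function $P(\cdot,t)$ is the unique bounded solution on $[0,t]$ of
\begin{equation}\label{eq:volterra}
P(s,t)=e^{-rH(s,t)}+\int_s^t r e^{-rH(s,x)}\,\E\big[\big(1-\varphi(H(x,c))\big)P(c,t)\big]\,dH(x),\qquad c=(x+U)\wedge t.
\end{equation}
We have $S(t)=P(0,t)$, $\Pr[T>t]=S(t)^n$ and
\begin{equation}\label{eq:M}
M_n(U)=\int_0^\omega S(t)^n\,dt .
\end{equation}
More generally, suppose that group $j$ has $k_j\ge1$ vehicles at time $t$ and, if $k_j<r$, that its recruitment began at $s_j$. Then the C-MTTF at time $t$ is $\int_t^\omega\prod_{j=1}^nQ_j(v)\,dv$. Here $Q_j(v)=P(t,v)$ if $k_j=r$, and otherwise
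\begin{equation}\label{eq:Q}
Q_j(v)=\E\Big[\big(1-(1-e^{-H(t,c)})^{k_j}\big)P(c,v)\,\Big|\,s_j+U>t\Big],\qquad c=(s_j+U)\wedge v .
\end{equation}
If $s_j$ is not observed, \eqref{eq:Q} is averaged over $s_j=s\in[0,t]$ with density proportional to
\begin{equation}\label{eq:age}
h(s)\,a(s)\,\Rb(t-s)\,e^{-k_jH(s,t)}\big(1-e^{-H(s,t)}\big)^{r-1-k_j}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}
The function $a$ is obtained in the same way as $S$, after inserting the factor $\one\{x+U\le t\}$ in the expectation in \eqref{eq:volterra}. Neither equation depends on $n$.

\subsection{Explicit Bounds and Finiteness of C-MTTF}\label{sec:bounds}
The next result avoids solving \eqref{eq:volterra}. Define
\begin{equation}\label{eq:I}
I(t)=\int_0^t h(v)\,\E\bigg[\Big(1-\frac{\Gb(v)}{\Gb(v-U)}\Big)^{r-1}\bigg]dv .
\end{equation}
Let $c_2=2/3$, and let $c_r=\frac13(2r+1)^{2-r}$ for $r\ge3$.

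\begin{theorem}\label{thm:bounds}
For every sojourn density, every recruitment law, and all $r\ge2$, $n\ge1$ and $0\le t<\omega$,
\begin{equation}\label{eq:twosided}
e^{-nrI(t)}\le\Pr[T>t]\le e^{-nc_rI(t)} .
\end{equation}
If $\omega=\infty$, $h(t)\to0$ and $I(\infty)=\infty$, then $-\log\Pr[T>t]\sim nrI(t)$ as $t\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

\begin{corollary}\label{cor:finite}
If $\omega=\infty$, then $\Pr[T=\infty]>0$ if and only if $I(\infty)<\infty$. In particular, let $\Gb(t)=e^{-(t/\sigma)^\beta}$ and $0<\E U^{r-1}<\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta<1-1/r$, then $\Pr[T=\infty]>0$ for every $n$.
\item If $\beta>1-1/r$, then $M_n(U)<\infty$ for every $n$.
\item If $\beta=1-1/r$, put $\gamma=r\beta^r\,\E[(U/\sigma)^{r-1}]$. Then $\Pr[T>t]=t^{-n\gamma+o(1)}$, and $M_n(U)<\infty$ if and only if $n\gamma>1$.
\end{enumerate}
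\end{corollary}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\begin{remark}\label{rem:src}
For $r=2$ and $n=1$, the formula of \cite[Theorem 2]{src} reads
\[
\E\widehat W_{0,0}+\frac{\E\widehat W_{1,0}+p\,\E\widehat W_{0,1}}{1-p},\qquad p=\Pr[Z_1+U<Z_2\mid Z_1<Z_2],
\]
where $Z_1,Z_2$ are independent copies of $Z$ and $p$ comes from \cite[Theorem 4]{src}. Take $U=1$ and a Weibull law with $\beta<1/2$. Then $p<1$, and each holding time $\widehat W_{i,j}$ defined in \cite{src} is a minimum of variables with finite means. The formula is therefore finite, while $M_1(U)=\infty$ by Corollary~\ref{cor:finite}. So it does not hold for general laws. The fully exponential case \cite[Theorem 3]{src} is not affected.
\end{remark}

\section{Reliability Analysis via Comparison of Recruitment Laws}
We turn to Problem~\ref{p2}, with $r=2$ unless stated otherwise. We derive a delay equation (Sec.~\ref{sec:delay}) and use it to prove the comparison theorem (Sec.~\ref{sec:comp}). We then treat exponential sojourn times (Sec.~\ref{sec:exp}) and examine the hypotheses (Sec.~\ref{sec:limits}).

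\subsection{A Delay Equation for Two Replicas}\label{sec:delay}
Let $J=S/\Gb$ on $[0,\omega)$ and $J=1$ on $(-\infty,0]$. This is the factor by which redundancy improves on a single vehicle.

\begin{lemma}\label{lem:delay}
The function $J$ is nondecreasing and locally absolutely continuous. For almost every $t\in(0,\omega)$,
\begin{equation}\label{eq:delay}
J'(t)=g(t)\frac{a(t)}{\Gb(t)^2}=h(t)\big(2\,\E J(t-U)-J(t)\big).
\end{equation}
Moreover, $J=1+\sum_{k\ge0}\mathcal T_U^kG$, where, for $f$ vanishing on $(-\infty,0]$,
\begin{equation}\label{eq:T}
(\mathcal T_Uf)(t)=2\Gb(t)\int_0^t\frac{h(v)}{\Gb(v)}\,\E f(v-U)\,dv .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

\subsection{Comparison Theorem}\label{sec:comp}
\begin{definition}[Increasing Concave Order \cite{ssbook}]
We write $U_1\icv U_0$ if $\E[U_1\wedge x]\le\E[U_0\wedge x]$ for all $x\ge0$.
\end{definition}
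This holds if $U_1$ is stochastically smaller than $U_0$. It also holds if $U_1$ is a mean-preserving spread of $U_0$.

Consider two recruitment times $U_0,U_1$, and mark the associated functions by the same subscripts. Fix $\tau\in(0,\omega)$. The first lemma writes the effect of changing the law as a weighted difference of tails.

\begin{lemma}[Adjoint Identity]\label{lem:adjoint}
Let $g$ be bounded. There is a bounded function $D\ge0$ on $[0,\infty)$, vanishing on $[\tau,\infty)$, such that, with $\kappa=gD$,
\begin{equation}\label{eq:D}
D(v)=\int_v^\tau\frac{\Gb(s)^2}{\Gb(v)^2}\Big(1+\frac{2\,\E\kappa(s+U_1)}{\Gb(s)}\Big)ds,\qquad 0\le v\le\tau .
\end{equation}
It is the limit of the iterates of \eqref{eq:D} started from $0$. With $C(x)=\int_0^\tau J_0'(s)\kappa(s+x)\,ds$, we have
\begin{equation}\label{eq:identity}
\int_0^\tau\big(S_1(t)-S_0(t)\big)dt=2\int_0^\infty C(x)\big(\Rb_0(x)-\Rb_1(x)\big)dx .
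\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:adjoint}.
\end{proof}

The weight $C$ depends on both laws, and its factors $J_0'$ and $\kappa$ need not be monotone. Log-concavity nevertheless controls its shape.

\begin{lemma}[Monotone Weight]\label{lem:monotone}
If $g$ is log-concave and positive on $(0,\omega)$, then $D$ and $C$ are nonincreasing on $[0,\infty)$, for all $U_0$ and $U_1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:monotone}.
\end{proof}

We can now state the main result.

\begin{theorem}[Comparison]\label{thm:comp}
Let $r=2$ and let the sojourn density be log-concave. If $U_1\icv U_0$, then for all $n\ge1$ and $0<\tau\le\omega$,
\begin{equation}\label{eq:comp}
\int_0^\tau S_1(t)^n\,dt\ \ge\ \int_0^\tau S_0(t)^n\,dt .
\end{equation}
In particular, $M_n(U_1)\ge M_n(U_0)$, and for every $m>0$,
\begin{equation}\label{eq:worst}
\min\{M_n(U):\E U\le m\}=M_n(m).
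\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

The theorem covers exponential, uniform and truncated normal sojourn times, and gamma and Weibull sojourn times of shape at least one. It places no restriction on the size of $U$ relative to $Z$. Since the integrals in \eqref{eq:comp} equal $\E[T\wedge\tau]$, it says that the map from $U$ to $T$ reverses the increasing concave order.

\subsection{{\tt RP-VC}$_n$ with Exponential Sojourn Times and General Recruitment Times}\label{sec:exp}
Let $\Gb(t)=e^{-\lambda t}$. Then \eqref{eq:T} is twice the convolution with the laws of $Z$ and $U$. Hence Lemma~\ref{lem:delay} and \eqref{eq:M} give
\begin{equation}\label{eq:series}
M_n(U)=\int_0^\infty e^{-n\lambda t}J(t)^n\,dt,\qquad
J(t)=1+\sum_{k\ge0}2^k\Pr\big[\Gamma_{k+1}+U^{(1)}+\dots+U^{(k)}\le t\big].
\end{equation}
Here $\Gamma_k$ is Erlang with shape $k$ and rate $\lambda$, the $U^{(i)}$ are copies of $U$, and all are independent. In this case the weight $C$ is also convex, which allows a second moment to be used.

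\begin{theorem}[Sharp Two-Moment Bounds]\label{thm:moments}
Let $r=2$ and let sojourn times be exponential. Fix $m>0$ and $m_2\in(m^2,\infty)$. Let $U^*$ equal $m_2/m$ with probability $m^2/m_2$, and $0$ otherwise. If $\E U=m$ and $\E U^2=m_2$, then for every $n$,
\begin{equation}\label{eq:range}
M_n(m)\le M_n(U)\le M_n(U^*).
\end{equation}
The lower bound is the infimum over such $U$. Every value in $(M_n(m),M_n(U^*)]$ is attained by a two-point law with these moments.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

Let $U_{\exp}$ be exponential with mean $m$, so that $M_n(U_{\exp})$ is the quantity computed in \cite[Theorem 3]{src}. By Theorem~\ref{thm:comp}, it is an upper bound on $M_n(U)$ whenever $U_{\exp}\icv U$. The next result limits the size of the overestimate.

\begin{corollary}\label{cor:constant}
Let $r=2$ and let sojourn times be exponential. For all $n$, $\lambda$ and $m>0$, every $U$ with mean $m$ satisfies $M_n(U)\ge\frac23M_n(U_{\exp})$.
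\end{corollary}
\begin{proof}
See Appendix~\ref{app:constant}.
\end{proof}

\subsection{Limits to the Generalizability of the Comparison Theorem}\label{sec:limits}
A log-concave density is unimodal and has a nondecreasing hazard rate. Neither property alone suffices for Theorem~\ref{thm:comp}.

\begin{proposition}\label{prop:limits}
In each of the following cases there are bounded $U_1\icv U_0$ with equal means and with the stated property.
\begin{enumerate}[label=(\roman*)]
\item For $r=2$ and exponential sojourn times, $S_1(t)<S_0(t)$ at some $t$, with $U_0$ constant.
\item For $r=2$ and some decreasing sojourn density, $M_1(U_1)<M_1(U_0)$, with $U_0$ constant.
\item For $r=2$ and some nondecreasing hazard rate, $M_1(U_1)<M_1(U_0)$.
\item For every $r\ge3$ and exponential sojourn times, $M_1(U_1)<M_1(U_0)$, with $U_0$ constant.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limits}.
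\end{proof}

\section{Numerical Evaluation}
We evaluate closed forms at the default parameters of \cite{src}: two replicas, a mean sojourn time of one hour and a mean recruitment time of ten minutes.

With exponential sojourn times and $n=1$, exponential recruitment gives $4.50$ hours. By \eqref{eq:gaver}, the endpoints of \eqref{eq:range} for the same mean and variance are about $4.26$ and $4.53$ hours.

The sojourn law can matter far more. A Weibull law of shape $1/2$ has mean $2\sigma$, so $\gamma=\E U/\E Z=1/6$ in Corollary~\ref{cor:finite}. The C-MTTF is then infinite for $n\le6$ and finite for $n\ge7$. The infinite values depend on the unlimited pool in Assumption~\ref{as:pool}, whose remaining vehicles become ever less likely to leave.

\section{Conclusion and Future Work}
Under Assumption~\ref{as:pool}, we computed the C-MTTF for general laws and bounded the failure time distribution explicitly. For two replicas and a log-concave sojourn density, we showed that a constant recruitment time is the worst one with a given mean. Several problems remain open. We have not found the best constant in Corollary~\ref{cor:constant}; the case $n=\lambda m=1$ of \eqref{eq:gaver} shows that it is below $0.9$. We have also not found the worst recruitment law for $r\ge3$. Finally, a finite pool would make the groups dependent and would need other methods.

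\begin{thebibliography}{99}
\bibitem{src} P. Abdisarabshali, M. Liwang, A. Rajabzadeh, M. Ahmadi, and S. Hosseinalipour, ``Decomposition theory meets reliability analysis: Processing of computation-intensive dependent tasks over vehicular clouds with dynamic resources,'' arXiv:2210.07337, 2022.
\bibitem{ghaz} P. Ghazizadeh, R. Florin, A. Ghazi Zadeh, and S. Olariu, ``Reasoning about mean time to failure in vehicular clouds,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol. 17, no. 3, pp. 751--761, 2016.
\bibitem{florin} R. Florin, A. Ghazizadeh, P. Ghazizadeh, S. Olariu, and D. C. Marinescu, ``Enhancing reliability and availability through redundancy in vehicular clouds,'' \emph{IEEE Trans. Cloud Comput.}, vol. 9, no. 3, pp. 1061--1074, 2021.
\bibitem{approx} R. Florin, A. Ghazi Zadeh, P. Ghazizadeh, and S. Olariu, ``Towards approximating the mean time to failure in vehicular clouds,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol. 19, no. 7, pp. 2045--2054, 2018.
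\bibitem{gaver} D. P. Gaver, ``Time to failure and availability of paralleled systems with repair,'' \emph{IEEE Trans. Rel.}, vol. R-12, no. 2, 1963.
\bibitem{lieb} B. H. Liebowitz, ``Reliability considerations for a two element redundant system with generalized repair times,'' \emph{Oper. Res.}, vol. 14, no. 2, 1966.
\bibitem{gert} I. B. Gertsbakh, ``Asymptotic methods in reliability theory: A review,'' \emph{Adv. Appl. Probab.}, vol. 16, 1984.
\bibitem{brown} M. Brown, ``On the reliability of repairable systems,'' \emph{Oper. Res.}, vol. 32, no. 3, 1984.
\bibitem{ctk} C. Cocozza-Thivent and V. Kalashnikov, ``The failure rate in reliability: Approximations and bounds,'' \emph{J. Appl. Math. Stochastic Anal.}, vol. 9, no. 4, pp. 497--530, 1996.
\bibitem{shock} D. Goyal, N. K. Hazra, and M. Finkelstein, ``On the general $\delta$-shock model,'' \emph{TEST}, 2022.
\bibitem{vc} V. A. Vaishampayan and A. Campello, ``Reliability of erasure coded storage systems: A combinatorial-geometric approach,'' arXiv:1409.7286.
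\bibitem{ss88} M. Shaked and J. G. Shanthikumar, ``On the first failure time of dependent multicomponent reliability systems,'' \emph{Math. Oper. Res.}, vol. 13, no. 1, 1988.
\bibitem{corujo} J. M. Corujo, J. E. Vald\'es, and J. C. Laria, ``Stochastic comparisons of two-units repairable systems,'' arXiv:1804.03098.
\bibitem{whitt} W. Whitt, ``On approximations for queues, I: Extremal distributions,'' \emph{AT\&T Bell Lab. Tech. J.}, vol. 63, no. 1, 1984.
\bibitem{ssbook} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}. New York: Springer, 2007.
\bibitem{hl} J. L. Hodges and E. L. Lehmann, ``Matching in paired comparisons,'' \emph{Ann. Math. Statist.}, vol. 25, 1954.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
A group that is full at $s$ sees no departure in $(s,t]$ with probability $e^{-rH(s,t)}$. Otherwise its first departure occurs at $x$, with law $re^{-rH(s,x)}dH(x)$. Given $x$ and $U$, the group is alive at $c=(x+U)\wedge t$ with probability $1-\varphi(H(x,c))$. If $c<t$, it is then full, and the Poisson processes after $c$ are independent of the past. Since $P(t,t)=1$, this proves \eqref{eq:volterra}. Requiring also $x+U\le t$ gives the equation for being full at $t$.

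Let $\mathcal K$ be the positive linear operator defined by the integral in \eqref{eq:volterra}. Since $c\ge x$, induction gives
\begin{equation}\label{eq:factorial}
|\mathcal K^kf(s)|\le\|f\|_\infty\,\frac{(rH(s,t))^k}{k!}.
\end{equation}
The difference of two bounded solutions is fixed by $\mathcal K$, so it is zero.

Different groups use independent Poisson processes and recruitment times. They are therefore independent, also after conditioning each on its own state. This gives $\Pr[T>t]=S(t)^n$, \eqref{eq:M} and the product formula at time $t$.

For a recruiting group, the past reveals only that $s_j+U>t$, and its $k_j$ vehicles leave independently with hazard rate $h$. Conditioning on $U$ gives \eqref{eq:Q}. Finally, by the compensation formula for Poisson processes, the starting times of the recruitments of a group have mean measure
\begin{equation}\label{eq:starts}
r\,a(s)\,dH(s).
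\end{equation}
Multiplying by the probability that a recruitment started at $s$ is still running at $t$ with $k_j$ vehicles gives \eqref{eq:age}, up to a constant factor. \hfill$\square$

\section{Proof of Theorem \ref{thm:bounds}}\label{app:bounds}
It suffices to treat $n=1$. Since $S\ge\Gb^r>0$ on $[0,\omega)$, we may put $\Lambda=-\log S$. Fix $t<\omega$ and define
\[
q(s)=\E\varphi\big(H(s,(s+U)\wedge t)\big)=\int_s^t\Rb(v-s)\varphi'(H(s,v))\,dH(v)\in[0,1].
\]
This is the probability that a recruitment started at $s$ fails by time $t$. We also have
\[
\E\varphi(H(v-U,v))=\int_0^v\Rb(v-s)\varphi'(H(s,v))\,dH(s).
\]
By Fubini's theorem,
\begin{equation}\label{eq:Iq}
I(t)=\int_0^tq(s)\,dH(s).
\end{equation}

\subsection{Part 1: Proof of $\Lambda\le rI$}
Let $f(s)=\exp(-r\int_s^tq\,dH)$. Integrating the derivative of $x\mapsto e^{-rH(s,x)}f(x)$ over $[s,t]$ gives
\[
f(s)=e^{-rH(s,t)}+\int_s^tre^{-rH(s,x)}(1-q(x))f(x)\,dH(x).
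\]
As $f$ is nondecreasing, $f(x)\le f((x+U)\wedge t)$. Thus $f(s)\le e^{-rH(s,t)}+\mathcal Kf(s)$. Subtracting \eqref{eq:volterra} and iterating, we obtain $f-P(\cdot,t)\le\mathcal K^k(f-P(\cdot,t))$. The right side tends to zero by \eqref{eq:factorial}. Hence $S(t)\ge f(0)=e^{-rI(t)}$.

\subsection{Part 2: Proof of $\Lambda\ge c_rI$}
At most one recruitment of a group fails, and at most one is running at any time. So \eqref{eq:starts} gives $1-S(t)=r\int_0^taq\,dH$ for each $t$, and
\begin{align}
-S'(v)&=h(v)\,r\int_0^va(s)\Rb(v-s)\,\varphi'(H(s,v))\,dH(s)\quad\text{a.e.},\label{eq:flux}\\
S(v)-a(v)&=r\int_0^va(s)\Rb(v-s)\big(1-\varphi(H(s,v))\big)\,dH(s).\label{eq:busy}
\end{align}
Let $y=a/S$, and let $\eta(v)$ be $r/S(v)$ times the integral in \eqref{eq:flux}. Then $d\Lambda=\eta\,dH$.

With $p=1-e^{-z}$ we have $\varphi'(z)=(r-1)p^{r-2}(1-p)$ and $1-\varphi(z)=(1-p)(1+p+\dots+p^{r-2})$. Therefore
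\begin{equation}\label{eq:phi}
(1-e^{-z})^{r-2}\big(1-\varphi(z)\big)\le\varphi'(z)\le1-\varphi(z)\le(r-1)e^{-z}.
\end{equation}
The middle inequality and \eqref{eq:busy} give $0\le\eta\le1-y\le1$. Consequently, for $s\le v$,
\begin{equation}\label{eq:ratio}
y(s)\le\frac{a(s)}{S(v)}=y(s)e^{\Lambda(v)-\Lambda(s)}\le e^{H(s,v)} .
\end{equation}
Insert the lower bound in the definition of $\eta$ and integrate. This gives $\Lambda(t)\ge r\int_0^tyq\,dH$, and so, by \eqref{eq:Iq},
\begin{equation}\label{eq:split}
I(t)\le\frac{\Lambda(t)}r+\int_0^t(1-y)\,q\,dH .
\end{equation}

Take $\theta\in(0,1)$ and $z_0=\log(1+\theta/r)$. Divide \eqref{eq:busy} by $S(v)$ and split the integral at $H(s,v)=z_0$. By \eqref{eq:ratio}, the part with $H(s,v)\le z_0$ is at most $r(e^{z_0}-1)=\theta$. By \eqref{eq:phi}, the rest is at most $(1-e^{-z_0})^{2-r}\eta(v)$. Hence
\[
1-y\le\theta+(1+r/\theta)^{r-2}\eta .
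\]
Substituting in \eqref{eq:split} and using $q\le1$, we get
\[
(1-\theta)I(t)\le\big(1/r+(1+r/\theta)^{r-2}\big)\Lambda(t).
\]
For $r=2$ let $\theta\to0$. For $r\ge3$ take $\theta=1/2$. In both cases $\Lambda\ge c_rI$.

\subsection{Part 3: Proof of the Asymptotic Relation}
Let $\ell=H-\Lambda$, with $\ell=0$ on $(-\infty,0]$. Then $y\,dH\le d\ell\le dH$. By \eqref{eq:busy}, the last inequality in \eqref{eq:phi} and the equality in \eqref{eq:ratio},
\[
\frac{1-y(v)}{r(r-1)}\le\int_0^v\Rb(v-s)e^{-(\ell(v)-\ell(s))}d\ell(s)=\E\big[1-e^{-(\ell(v)-\ell(v-U))}\big]\le\E\big[1-e^{-H(v-U,v)}\big].
\]
If $h(v)\to0$, the right side tends to zero by dominated convergence. Given $\varepsilon>0$, choose $v_0$ such that $1-y\le\varepsilon$ on $[v_0,\infty)$. Then \eqref{eq:split} gives $(1-\varepsilon)I(t)\le\Lambda(t)/r+H(v_0)$. Together with Part 1 and $I(\infty)=\infty$, this proves $\Lambda\sim rI$. \hfill$\square$

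\section{Proof of Corollary \ref{cor:finite}}\label{app:finite}
The first claim follows by letting $t\to\infty$ in \eqref{eq:twosided}. Now consider the Weibull law. If $\beta\ge1$, the integrand in \eqref{eq:I} is positive and nondecreasing on $(0,\infty)$. So $I$ grows at least linearly, and $M_n(U)<\infty$.

Let $\beta<1$. Concavity of $H$ on $[0,\infty)$ gives $H(v-U,v)\le UH(v)/v=Uh(v)/\beta$. Also $H(v-U,v)/h(v)\to U$ as $v\to\infty$. Since $\varphi(z)\le z^{r-1}$ and $\varphi(z)\sim z^{r-1}$ as $z\to0$, dominated convergence gives
\[
I'(v)\sim\E[U^{r-1}]\,h(v)^r=\E[U^{r-1}]\,\beta^r\sigma^{-r\beta}v^{-r(1-\beta)} .
\]
Thus $I(\infty)<\infty$ if $\beta<1-1/r$, and $I$ grows like a positive power of $t$ if $\beta>1-1/r$. This proves (i) and (ii).

If $\beta=1-1/r$, then $rI(t)\sim\gamma\log t$. Theorem~\ref{thm:bounds} gives $\Pr[T>t]=t^{-n\gamma+o(1)}$, which is integrable at infinity if $n\gamma>1$. Since $h$ decreases, $q(s)\le\E[U^{r-1}]h(s)^{r-1}$. By \eqref{eq:Iq}, $rI(t)\le rH(1)+\gamma\log t$ for $t\ge1$. Hence $\Pr[T>t]\ge e^{-nrH(1)}t^{-n\gamma}$, and the mean is infinite if $n\gamma\le1$. \hfill$\square$

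\section{Proof of Lemma \ref{lem:delay}}\label{app:delay}
For $r=2$ we have $\varphi'(z)=1-\varphi(z)=e^{-z}$. So \eqref{eq:flux} and \eqref{eq:busy} give $S'=-h(S-a)$, and therefore $J'=ha/\Gb=ga/\Gb^2\ge0$. Dividing \eqref{eq:busy} by $\Gb(v)$ now gives
\[
J(v)-\frac{a(v)}{\Gb(v)}=2\int_0^vJ'(s)\Rb(v-s)\,ds=2\,\E[J(v)-J(v-U)].
\]
This proves \eqref{eq:delay}.

The function $j=J-1$ satisfies $j'+hj=h\,(1+2\E j(\cdot-U))$ and vanishes on $(-\infty,0]$. With the integrating factor $1/\Gb$ we get $j=G+\mathcal T_Uj$. Induction gives $|\mathcal T_U^kf(t)|\le\sup_{[0,t]}|f|\cdot(2H(t))^k/k!$, so iteration yields the series. \hfill$\square$

\section{Proof of Lemma \ref{lem:adjoint}}\label{app:adjoint}
Let $D^{(0)}=0$. Obtain $D^{(k+1)}$ by putting $\kappa=gD^{(k)}$ in the right side of \eqref{eq:D}, and set it to zero on $[\tau,\infty)$. The sequence is nondecreasing. With $L=2\|g\|_\infty/\Gb(\tau)$, induction gives $D^{(k)}(v)\le\tau e^{L(\tau-v)}$, because
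\[
\tau+\int_v^\tau L\tau e^{L(\tau-s)}ds=\tau e^{L(\tau-v)}.
\]
By monotone convergence the limit $D$ is bounded and solves \eqref{eq:D}.

The function $K=\Gb D$ is absolutely continuous on $[0,\tau]$. It satisfies $K(\tau)=0$, $hK=\kappa$ and
\begin{equation}\label{eq:K}
K'(v)=\kappa(v)-\Gb(v)-2\,\E\kappa(v+U_1).
\end{equation}
Let $\delta=J_1-J_0$, which vanishes on $(-\infty,0]$. By \eqref{eq:delay},
\[
\delta'(v)=h(v)\big(2\,\E\delta(v-U_1)-\delta(v)+2\zeta(v)\big),
\]
where
\[
\zeta(v)=\E J_0(v-U_1)-\E J_0(v-U_0)=\int_0^vJ_0'(v-x)\big(\Rb_0(x)-\Rb_1(x)\big)dx .
\]
The product $K\delta$ vanishes at $0$ and at $\tau$. Therefore
\[
0=\int_0^\tau(K\delta)'\,dv=-\int_0^\tau\Gb\delta\,dv+2\int_0^\tau\kappa\zeta\,dv+2\,\E\int_0^\tau\big(\kappa(v)\delta(v-U_1)-\kappa(v+U_1)\delta(v)\big)dv .
\]
The last integral is zero by translation, since $\kappa=0$ on $[\tau,\infty)$ and $\delta=0$ on $(-\infty,0]$. Finally, $\Gb\delta=S_1-S_0$, and Fubini's theorem turns $\int_0^\tau\kappa\zeta\,dv$ into $\int_0^\infty C\,(\Rb_0-\Rb_1)\,dx$. \hfill$\square$

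\section{Proof of Lemma \ref{lem:monotone}}\label{app:monotone}
A log-concave density is bounded, so Lemma~\ref{lem:adjoint} applies.

\subsection{Part 1: Monotonicity of $D$}
By log-concavity, $g(s+u)/g(s)$ is nonincreasing in $s\in(0,\omega)$ for each $u\ge0$. Integrating over $u$ shows that $1/h$ is nonincreasing too.

Let $Y$ be the minimum of two independent sojourn times. Given $Y>v$, it has density $2h(s)\Gb(s)^2/\Gb(v)^2$ on $(v,\omega)$. The iteration in Appendix~\ref{app:adjoint} can thus be written, for $0\le v<\omega$, as
\[
D^{(k+1)}(v)=\E[f_k(Y)\mid Y>v],\qquad
f_k(s)=\one\{s<\tau\}\bigg(\frac1{2h(s)}+\E\Big[\frac{g(s+U_1)}{g(s)}\,D^{(k)}(s+U_1)\Big]\bigg).
\]
If $D^{(k)}$ is nonnegative and nonincreasing, so is $f_k$. The law of $Y$ given $Y>v$ increases stochastically with $v$, so $D^{(k+1)}$ is nonincreasing. By induction and passage to the limit, $D$ is nonincreasing.

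\subsection{Part 2: Monotonicity of $C$}
Put $A=a_0/\Gb^2$. A group that is full at $s$ stays full until $t$ if neither vehicle leaves. Hence $a_0(t)\ge a_0(s)\Gb(t)^2/\Gb(s)^2$, and $A$ is nondecreasing. By \eqref{eq:delay},
\[
C(x)=\int_0^\tau A(s)\,g(s)\,g(s+x)\,D(s+x)\,ds .
\]
Write $A$ and $D$ as integrals of the indicators of their superlevel sets. Then $C$ is a nonnegative mixture of functions
\[
\int\one\{s>\alpha\}\,\one\{s+x<\alpha'\}\,g(s)g(s+x)\,ds,\qquad \alpha,\alpha'\in[0,\tau].
\]
For $x\ge0$, such a function equals $\int f(s)f(s+x)\,ds$ with $f=g\one_{(\alpha,\alpha')}$. It remains to see that this autocorrelation is nonincreasing. This is the classical fact that the difference of two independent copies of a unimodal variable is unimodal \cite{hl}, and we include a proof.

The superlevel sets of $f$ are nested bounded intervals. So the autocorrelation is a nonnegative mixture of the lengths of $(l_1,l_2)\cap(l_3-x,l_4-x)$, where one of $(l_1,l_2)$ and $(l_3,l_4)$ contains the other. This length is
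\[
\big(\min\{l_2-l_1,\ l_4-l_3,\ l_4-l_1-x,\ l_2-l_3+x\}\big)_+ .
\]
Nesting gives $l_2-l_3\ge\min\{l_2-l_1,l_4-l_3\}$, so the last entry can be dropped for $x\ge0$. What remains is nonincreasing in $x$. \hfill$\square$

\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}
We use the following standard observation twice. Let $F$ be integrable on $[0,\tau]$ with $\int_0^xF\ge0$ for all $x\le\tau$. Let $w\ge0$ be bounded and nonincreasing. The superlevel sets of $w$ are intervals starting at $0$, so
\begin{equation}\label{eq:hardy}
\int_0^\tau wF=\int_0^\infty\Big(\int_{\{w>p\}\cap[0,\tau]}F\Big)dp\ge0 .
\end{equation}

The support of $g$ is an interval, and nothing happens before its left endpoint. After shifting time, we may assume that $g>0$ on $(0,\omega)$. Let $\tau<\omega$. The hypothesis $U_1\icv U_0$ says that $\int_0^x(\Rb_0-\Rb_1)\ge0$ for all $x$. The weight $C$ is nonnegative, bounded and zero beyond $\tau$, and it is nonincreasing by Lemma~\ref{lem:monotone}. So \eqref{eq:identity} and \eqref{eq:hardy} give
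\begin{equation}\label{eq:one}
\int_0^\tau(S_1-S_0)\ge0\qquad\text{for all }\tau<\omega .
\end{equation}
Next, $S_1^n-S_0^n=w\,(S_1-S_0)$, where $w=\sum_{k=0}^{n-1}S_1^kS_0^{n-1-k}$ is nonincreasing. A second use of \eqref{eq:hardy} proves \eqref{eq:comp} for $\tau<\omega$. Monotone convergence gives the case $\tau=\omega$.

If $\E U\le m$, then $\E[U\wedge x]\le m\wedge x$ for all $x$. Thus $U\icv m$, which proves \eqref{eq:worst}. \hfill$\square$

\section{Proof of Theorem \ref{thm:moments}}\label{app:moments}
The lower bound is \eqref{eq:worst}. For the rest, rescale time so that $\lambda=1$.

\subsection{Part 1: The Upper Bound}
Apply Lemma~\ref{lem:adjoint} with $U_0=U$ and $U_1=U^*$. Here $K(v)=\kappa(v)=e^{-v}D(v)$. So $\kappa$ is absolutely continuous on $[0,\infty)$, and \eqref{eq:K} becomes
\[
\kappa'(v)=\kappa(v)-e^{-v}B(v),\qquad B(v)=\one\{v<\tau\}+2\,\E\big[e^{-U_1}D(v+U_1)\big].
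\]
This also holds for $v>\tau$, where all terms vanish. By Lemma~\ref{lem:monotone}, $B$ is nonincreasing. In the sense of distributions on $(0,\infty)$,
\[
\kappa''=\kappa'+e^{-v}B-e^{-v}B'=\kappa-e^{-v}B'\ge0 .
\]
Thus $\kappa$ is convex. Since $J_0'\ge0$, the weight $C$ is convex and continuous, and it vanishes on $[\tau,\infty)$. Hence $C(x)=\int(z-x)_+\,\nu(dz)$ for a nonnegative measure $\nu$ on $(0,\tau]$.

For any recruitment time, $2\int_0^\infty(z-x)_+\Rb(x)\,dx=z^2-\E(z-U)_+^2$. So \eqref{eq:identity} reads
\begin{equation}\label{eq:third}
\int_0^\tau(S_1-S_0)=\int\big(\E(z-U^*)_+^2-\E(z-U)_+^2\big)\,\nu(dz).
\end{equation}
Let $b=m_2/m$. On $u\ge0$, the function $(z-u)_+^2$ is bounded above by $(z-u)^2$ if $z\ge b$, and by $z^2(1-u/b)^2$ if $z<b$. In each case the bound is a quadratic polynomial in $u$, with equality at $u=0$ and $u=b$. Since $U$ and $U^*$ have the same first two moments, the integrand in \eqref{eq:third} is nonnegative. This proves \eqref{eq:one}. The passage to $n$ groups in Appendix~\ref{app:comp} then gives $M_n(U)\le M_n(U^*)$.

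\subsection{Part 2: Sharpness}
Let $d=m_2-m^2$. For $0<\varepsilon\le m$, let $V_\varepsilon$ equal $m+d/\varepsilon$ with probability $\varepsilon^2/(d+\varepsilon^2)$, and $m-\varepsilon$ otherwise. Its first two moments are $m$ and $m_2$, and $V_m$ has the law of $U^*$. With $V_0=m$, the law of $V_\varepsilon$ is weakly continuous on $[0,m]$.

For fixed $t$, each term of the series in \eqref{eq:series} is continuous in $\varepsilon$, because $\Gamma_{k+1}$ has a continuous distribution function. The $k$th term is at most $(2t)^k/k!$. So $S(t)$ is continuous in $\varepsilon$.

For $v\ge1$ we have $I'(v)\ge\E[1-e^{-(V_\varepsilon\wedge1)}]$, which is continuous and positive on $[0,m]$. By Theorem~\ref{thm:bounds}, $S$ decays exponentially, uniformly in $\varepsilon$. Dominated convergence shows that $M_n(V_\varepsilon)$ is continuous on $[0,m]$. Its endpoint values are $M_n(m)$ and $M_n(U^*)$, and both claims follow. \hfill$\square$

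\section{Proof of Corollary \ref{cor:constant}}\label{app:constant}
By \eqref{eq:worst} it suffices to treat $U=m$, and we may take $\lambda=1$. Let $\eta_m$ and $\eta_e$ be the hazard rates of one group under the recruitment times $m$ and $U_{\exp}$. Let $S_m$ and $S_e$ be the survival functions.

For the constant law, \eqref{eq:delay} gives $\eta_m(t)=1-J'(t)/J(t)=2(1-J(t-m)/J(t))$. Put $s=t\wedge m$, so that $J(t-m)=J(t-s)$. Since $J$ is nondecreasing, $J'\le2J(t-s)-J$ on $[t-s,t]$. Hence $J(t)\le(2-e^{-s})J(t-s)$, and
\begin{equation}\label{eq:etam}
\eta_m(t)\le\frac{2(1-e^{-s})}{2-e^{-s}}=\frac4{3+\coth(s/2)}\le\frac4{3+2/s}.
\end{equation}

Under exponential recruitment of rate $\mu=1/m$, a group is a three-state Markov chain. Its hazard rate is \cite[Eq.~(3)]{corujo}
\[
\eta_e(t)=\frac4{3+\mu+\Delta\coth(\Delta t/2)},\qquad\Delta=\sqrt{1+6\mu+\mu^2}.
\]
We have $x^2\coth^2x=x^2+x^2/\sinh^2x\le x^2+1$, so $\Delta\coth(\Delta t/2)\le\sqrt{\Delta^2+4/t^2}$. Now put $s=(2t/3)\wedge m$. Then $\mu\le1/s$ and $1/t\le2/(3s)$, which gives
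\[
\frac4{\eta_e(t)}\le3+\frac1s+\sqrt{1+\frac6s+\frac{25}{9s^2}}\le3+\frac1s+\Big(\frac32+\frac2s\Big)=\frac32\Big(3+\frac2s\Big).
\]
By \eqref{eq:etam} at time $2t/3$, we get $\eta_e(t)\ge\frac23\eta_m(2t/3)$. Integration gives $S_e(t)\le S_m(2t/3)$. Raising to the power $n$ and integrating again gives $M_n(U_{\exp})\le\frac32M_n(m)$. \hfill$\square$

\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}
In each example $U_1$ is a mean-preserving spread of $U_0$, so $U_1\icv U_0$ by Jensen's inequality. Exponential sojourn times are rescaled to have rate $1$.

\textbf{Proof of (i).} Let $U_0=4$, and let $U_1$ be uniform on $\{3,5\}$. At $t=6$, the terms with $k\ge2$ in \eqref{eq:series} vanish. Hence $J_i(6)=2-e^{-6}+2\,\E\psi(6-U_i)$, where $\psi(x)=1-(1+x)e^{-x}$. Since $\psi$ is strictly concave on $[1,3]$, we get $S_1(6)<S_0(6)$.

\textbf{Proof of (ii).} Keep $U_0$ and $U_1$. Let $h=1$ on $[0,6]$ and $h=\varepsilon<1$ afterwards. The density is decreasing, and $S_i(6)$ is as in (i). By \eqref{eq:gaver}, a group that is full at or after time $6$ has mean residual life $(1+o(1))/(8\varepsilon^2)$ as $\varepsilon\to0$. A recruitment running at time $6$ ends within five time units and succeeds with probability at least $e^{-5\varepsilon}$. Thus $8\varepsilon^2M_1(U_i)\to S_i(6)$, and the claim holds for small $\varepsilon$.

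\textbf{Proof of (iii).} Let $L$ be large, $\varepsilon_1=L^{-5}$ and $\varepsilon_2=L^{-3}$. Let $h$ equal $\varepsilon_1$ on $[0,2)$, $\varepsilon_2$ on $[2,4)$ and $L$ on $[4,\infty)$. Define
\[
\chi(v)=\frac{h(v)}{\Gb(v)}\int_v^\infty\Gb(t)^2dt,\qquad \Psi(u)=2\int_0^\infty\chi(v)\,G(v-u)\,dv .
\]
For $0<u<2$ we have $\Psi''(u)=2\int\chi(s+u)\,dg(s)$. The measure $dg$ has density $-h^2\Gb$ on $(0,\infty)$. It also has atoms of sizes $\varepsilon_1$, $(\varepsilon_2-\varepsilon_1)\Gb(2)$ and $(L-\varepsilon_2)\Gb(4)$ at $0$, $2$ and $4$. Moreover,
\[
\chi(2-)\le3\varepsilon_1,\qquad\chi(4-)=\frac{\varepsilon_2\Gb(4)}{2L},\qquad\chi(v)=\frac{\Gb(v)}2\quad(v>4).
\]
Let $u\uparrow2$, and keep only the part of the negative density that lies on $(2,4)$. This gives
\[
\tfrac12\Psi''(2-)\le3\varepsilon_1^2+\Gb(2)\Gb(4)\Big(\frac{\varepsilon_2(\varepsilon_2-\varepsilon_1)}{2L}-\frac{\varepsilon_2^2}{2(L+\varepsilon_2)}\Big)+2Le^{-2L}=-\big(\tfrac12+o(1)\big)L^{-9}.
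\]
Fix $L$ so that this is negative. Then $\Psi$ is strictly concave on some interval inside $(1,2)$. Choose in that interval a constant $V_0$ and a two-point mean-preserving spread $V_1$ of it. Then $\E\Psi(V_1)<\Psi(V_0)$.

Let $U_i$ equal $V_i$ with probability $p$, and a constant $N\ge2$ otherwise. For $t\le N$, Lemma~\ref{lem:delay} gives $J_i(t)=1+\sum_kp^k\,\mathcal T_{V_i}^kG(t)$. Since $U_i\ge1$, Theorem~\ref{thm:bounds} gives an exponential bound on $S_i$ that is uniform in $p\in[0,1]$ and $N$. Therefore
\[
\lim_{N\to\infty}M_1(U_i)=\int_0^\infty\Gb\,dt+\sum_{k\ge0}p^k\int_0^\infty\Gb\;\mathcal T_{V_i}^kG\,dt .
\]
This power series has nonnegative coefficients and converges at $p=1$. Its constant term does not depend on $i$. By \eqref{eq:T} and Fubini's theorem, its linear coefficient is $\E\Psi(V_i)$. Choosing $p$ small and then $N$ large gives $M_1(U_1)<M_1(U_0)$.

\textbf{Proof of (iv).} Let $X$ have distribution function $\varphi$ and be independent of $U$. A cycle consists of a full period followed by a recruitment. It has mean length $1/r+\E[U\wedge X]$ and ends in failure with probability $\E\varphi(U)$. By Wald's identity,
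\[
M_1(U)=\frac{1/r+\E[U\wedge X]}{\E\varphi(U)}.
\]
Let $U_0=m$, and let $U_1$ be uniform on $\{0,2m\}$. As $m\to0$, we get $M_1(U_1)/M_1(U_0)\to2^{2-r}<1$. \hfill$\square$

\end{document}
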